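\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[sort,numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\Vmax}{V_{\max}}

\title{One Induction Suffices: Convergence of Distributional\\ Reinforcement Learning under a Randomized Risk Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributional reinforcement learning agent can explore by ranking its actions under a randomly drawn risk criterion. Cho, Han, Lee, Lee and Lee (2023) showed that the means of the resulting Bellman iterates still converge to the risk-neutral optimum. Their proof first constructs a limit and then identifies it through uniform convergence of operators. In this paper, we obtain convergence, optimality and the error bound together, from one induction whose step is a chain of five inequalities between real numbers. The proof uses no contraction theorem, no Cauchy sequence and no convergence of operators. It needs only that the perturbation bounds tend to zero, and its error bound is at most the first term of the original infinite series. Finally, we use the same chain to show that convergence is eventually geometric, and we give a two-state example in which our constants are attained.
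\end{abstract}

\section{Introduction}

Distributional reinforcement learning (DistRL) keeps track of the whole law of the return \cite{bellemare2017}, so an agent can rank actions by statistics other than the mean. \citet{cho2023} use this freedom for exploration. Their \emph{perturbed distributional Bellman optimality operator} (PDBOO) selects actions by a randomly reweighted mean, which at step $n$ differs from the true mean by at most $\Delta_n$. Their main result, Theorems 3.3 and 3.4 of \cite{cho2023}, assumes that $\sum_n\Delta_n<\infty$ and that the weights are uniformly bounded. It states that the expected returns converge, with an explicit error bound, to the unique solution of the Bellman optimality equation.

The original proof has three stages. It estimates differences of consecutive iterates and sums them, using a Cauchy product, to obtain a limit. It then shows that the perturbed operators converge uniformly in mean when the weights tend to $1$ in probability. Lastly, it passes to the limit in the iteration. Summability is needed for the first stage and bounded weights for the second.

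In this paper, we replace all three stages by a comparison of two actions: the one that PDBOO selects and an optimal one. Comparisons of this kind are classical in approximate dynamic programming \cite{singh1994,bertsekas1996,munos2007}, and Section~\ref{sec:related} says what we take from that literature. We make two contributions.
\begin{itemize}
\item We give a short, self-contained proof of the full result of \cite{cho2023}, with weaker hypotheses and a smaller bound (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}).
\item As a by-product, we obtain a sharp threshold on $\limsup_n\Delta_n$ below which the convergence is eventually geometric (Theorem~\ref{thm:gap} and Section~\ref{sec:example}).
\end{itemize}

\section{Backgrounds}

\subsection{Bellman Optimality Equation}

Throughout, $(\mathcal S,\mathcal A,P,R,\gamma)$ is a Markov decision process with finitely many states and actions, random rewards satisfying $|R|\le R_{\max}$, and discount $\gamma\in[0,1)$. Put $r(s,a)=\EE[R(s,a)]$ and $\Vmax=R_{\max}/(1-\gamma)$, and let $\|\cdot\|$ be the maximum norm over state-action pairs. The Bellman optimality equation is
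\begin{equation}\label{eq:bellman}
Q^*(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,V^*(s'),\qquad V^*(s')=\max_{a'}Q^*(s',a').
\end{equation}
We fix a solution $Q^*$ with $\|Q^*\|\le\Vmax$. Its existence is classical, and Lemma~\ref{lem:exist} recalls the reason. Its uniqueness will come out of our proof.

\subsection{Distributional RL}

Let $\mathcal Z$ be the set of maps $Z$ that assign to each pair $(s,a)$ a law on $\mathbb R$ with $\EE|Z(s,a)|\le\Vmax$. To reweight these laws, one realizes them as random variables on a probability space $(\Omega,\mathcal F,\mathbb P)$, for instance as quantile functions on $(0,1)$. Our theorems hold for every choice of realization.

\section{Perturbed Iteration in Distributional RL}

\subsection{The Perturbed Operator}

The following notions are those of \citet[Section 3]{cho2023}.

\begin{definition}[Perturbation, Ambiguity Set]
A \textbf{perturbation} is a random variable $\xi\ge0$ on $\Omega$ with $\EE[\xi]=1$, and we write $\EE_\xi[X]=\EE[\xi X]$. For $Z\in\mathcal Z$ and $\Delta\ge0$, the \textbf{ambiguity set} $\bar{\mathcal U}_\Delta(Z)$ consists of the perturbations such that
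\begin{equation}\label{eq:amb}
\big|\EE_\xi[Z(s,a)]-\EE[Z(s,a)]\big|\le\Delta\qquad\text{for all }(s,a).
\end{equation}
\end{definition}

For such a $\xi$, PDBOO is given by
\[
\Tau_\xi Z(s,a)\overset{D}{=}R(s,a)+\gamma Z(S',a_\xi(S')),\qquad
S'\sim P(\cdot|s,a),\quad a_\xi(s')\in\argmax_{a'}\EE_\xi[Z(s',a')].
\]
Ties are broken arbitrarily, and given $S'$ the continuation return is a fresh draw from the indicated law. The operator preserves $\mathcal Z$ because $R_{\max}+\gamma\Vmax=\Vmax$.

\subsection{Convergence to the risk-neutral optimum}

Fix $Z^{(0)}\in\mathcal Z$ and numbers $\Delta_n\ge0$. For $n\ge1$, choose any $\xi_n\in\bar{\mathcal U}_{\Delta_n}(Z^{(n-1)})$ and set $Z^{(n)}=\Tau_{\xi_n}Z^{(n-1)}$. Our statements hold for every such sequence, so it does not matter how the $\xi_n$ are sampled. Write $Q_n(s,a)=\EE[Z^{(n)}(s,a)]$, let $a_n(s')$ be the action selected at $s'$ in step $n$, and define
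\begin{equation}\label{eq:B}
B_0=\|Q_0-Q^*\|\le2\Vmax,\qquad B_n=\gamma^nB_0+2\sum_{i=1}^n\gamma^i\Delta_{n+1-i}.
\end{equation}

\begin{assumption}\label{ass}
The bounds satisfy $\Delta_n\to0$.
\end{assumption}

This follows from the summability assumed in \cite{cho2023}. We do not ask that the $\xi_n$ be bounded.

\begin{theorem}[Convergence and Optimality]\label{thm:main}
For every $n\ge0$ and every $(s,a)$,
\begin{equation}\label{eq:main}
-B_n\le Q_n(s,a)-Q^*(s,a)\le\gamma^nB_0.
\end{equation}
In particular, for $n\ge1$,
\begin{equation}\label{eq:cho}
\|Q_n-Q^*\|\le\sum_{k=n}^\infty\Big(2\gamma^{k-1}\Vmax+2\sum_{i=1}^k\gamma^i(\Delta_{k+2-i}+\Delta_{k+1-i})\Big).
\end{equation}
Under Assumption~\ref{ass}, $Q_n$ converges to $Q^*$, which is the only solution of \eqref{eq:bellman}.
\end{theorem}

Convergence together with \eqref{eq:cho} is Theorem 3.3 of \cite{cho2023}, where the limit is denoted $\EE[Z^*]$. The identification of the limit is their Theorem 3.4. The upper bound in \eqref{eq:main} does not involve the schedule: however optimistic the risk criterion is, overestimation obeys the same bound as in ordinary value iteration.

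The proof, in Appendix~\ref{app:main}, rests on one observation. The selected action is at least as good as an optimal action in reweighted mean, so it trails that action by at most $2\Delta_n$ in true mean. The backup then multiplies the accumulated error by $\gamma$.

\subsection{Consequences for the Choice of Schedule}

The same comparison shows that $\Delta_n$ need not even vanish. Let the \emph{action gap} $g$ be the smallest positive value of $V^*(s)-Q^*(s,a)$, with $g=\infty$ if there is none.

\begin{theorem}[Eventual Geometric Rate]\label{thm:gap}
If $\limsup_n\Delta_n<(1-\gamma)g/2$, then there is an $N$ such that, for all $n>N$, every action $a_n(s')$ is optimal and $\|Q_n-Q^*\|\le\gamma^{n-N}B_N$.
\end{theorem}

The default schedule of \cite{cho2023} is $\Delta_n=\Delta_0n^{-(1+\epsilon)}$ with $\epsilon=0.001$. For this schedule the series in \eqref{eq:cho} is at least $2\gamma\sum_{k\ge n}\Delta_k\ge2\gamma\Delta_0n^{-\epsilon}/\epsilon$, while by Theorem~\ref{thm:gap} the actual error is $O(\gamma^n)$. Both of our theorems also cover the non-summable schedule $\sqrt{\log n/n}$ from the ablation study of that paper. Like the original result, they concern exact iterates, without sampled transitions, quantile projection or function approximation.

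\section{A Two-State Example}\label{sec:example}

We show that the lower bound in \eqref{eq:main} can be an equality for all $n$, and that the strict inequality in Theorem~\ref{thm:gap} cannot be relaxed.

\paragraph{Environment.}
Let $0<\gamma<1$. There is one state $s$ besides an absorbing state with zero reward. At $s$, the action \texttt{exit} leads to the absorbing state and pays $X$, which equals $-3$ with probability $1/4$ and $1$ otherwise. The action \texttt{stay} returns to $s$ and pays $Y$, which equals $1-\gamma$ or $3+\gamma$ with equal probability. Since $\EE[X]=0$ and $\EE[Y]=2$, we have $Q^*(s,\texttt{exit})=0$ and $Q^*(s,\texttt{stay})=g=2/(1-\gamma)$. Take $\Delta_n=1=(1-\gamma)g/2$ for all $n$.

\paragraph{Analysis.}
Let $Z^{(0)}$ vanish at the absorbing state, and let $Z^{(0)}(s,\texttt{exit})$ and $Z^{(0)}(s,\texttt{stay})$ be the laws of $X$ and $Y+\gamma X$, with $X$ and $Y$ independent. The second law has atoms
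\[
1-4\gamma<1<3-2\gamma<3+2\gamma\qquad\text{of masses}\qquad\tfrac18,\ \tfrac38,\ \tfrac18,\ \tfrac38.
\]
Realize the laws by their quantile functions. At $s$, both functions equal $1$ on $(1/4,1/2)$. So for $\xi=4\cdot\mathbf 1_{(1/4,1/2)}$ both reweighted means are $1$, while the true means are $0$ and $2$. Hence $\xi\in\bar{\mathcal U}_1(Z^{(0)})$, and breaking the tie in favor of \texttt{exit} gives $\Tau_\xi Z^{(0)}=Z^{(0)}$. With $\xi_n=\xi$ throughout,
\[
Q_n(s,\texttt{stay})-Q^*(s,\texttt{stay})=-\frac{2\gamma}{1-\gamma}=-B_n\qquad\text{for all }n\ge0.
\]

\section{Related Works}\label{sec:related}

The only earlier proof for PDBOO that we know is that of \citet[Appendix A]{cho2023}, and we use none of its lemmas. One step in their Appendix A.4 infers from $\Delta_n\to0$ that $\xi_n\to1$ in probability. This inference can fail: if all rewards and returns are zero, any fixed bounded perturbation is admissible with $\Delta_n=0$. Our argument makes no claim about the limit of $\xi_n$, so it also closes this gap.

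The ideas we use come from approximate value iteration. The factor $2$ for acting greedily on inexact values is as in \citet{singh1994}. The discounted accumulation of errors is in \citet{bertsekas1996}, and \citet{munos2007} bounds the error pointwise from both sides through an optimal and a greedy policy. \citet{scherrer2012} allow errors in the greedy step, and \citet{smirnova2019} deduce convergence under vanishing errors from that error-propagation analysis. Theorem~\ref{thm:gap} adapts the familiar action-gap argument; see \citet{farahmand2011} and \citet[Chapter 7]{bellemare2023}.

The closest short argument is that of \citet[Theorem 1]{pan2019} for a time-varying Boltzmann operator. They insert the exact Bellman operator by a triangle inequality, bound the distance between the two operators, invoke the contraction property and Banach's theorem, and unroll the recursion. Given an operator estimate for PDBOO, that route would also yield $\|Q_n-Q^*\|\le B_n$, and we claim no novelty for this form of bound. Our saving over such an adaptation is smaller than our saving over \cite{cho2023}. It consists in never forming the exact backup of $Q_{n-1}$, so that a single chain replaces the splitting, the operator estimate and the contraction lemma. The same chain gives the schedule-free upper bound and Theorem~\ref{thm:gap}.

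\section{Conclusions}

The convergence theorem for PDBOO follows from comparing the selected action with an optimal one, once per step. The only property of the risk criterion that enters is \eqref{eq:amb}. The proof therefore applies unchanged to any rule that maximizes a score within $\Delta_n$ of the mean and backs up the unperturbed distribution.

\begin{thebibliography}{10}

\bibitem[Bellemare et~al.(2017)]{bellemare2017}
M.~G. Bellemare, W.~Dabney, and R.~Munos.
A distributional perspective on reinforcement learning.
In \emph{International Conference on Machine Learning}, pages 449--458, 2017.

\bibitem[Bellemare et~al.(2023)]{bellemare2023}
M.~G. Bellemare, W.~Dabney, and M.~Rowland.
\emph{Distributional Reinforcement Learning}. MIT Press, 2023.

\bibitem[Bertsekas and Tsitsiklis(1996)]{bertsekas1996}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

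\bibitem[Cho et~al.(2023)]{cho2023}
T.~Cho, S.~Han, H.~Lee, K.~Lee, and J.~Lee.
Pitfall of optimism: Distributional reinforcement learning by randomizing risk criterion.
In \emph{Advances in Neural Information Processing Systems 36}, 2023. arXiv:2310.16546.

\bibitem[Farahmand(2011)]{farahmand2011}
A.-m. Farahmand.
Action-gap phenomenon in reinforcement learning.
In \emph{Advances in Neural Information Processing Systems 24}, 2011.

\bibitem[Munos(2007)]{munos2007}
R.~Munos.
Performance bounds in $L_p$-norm for approximate value iteration.
\emph{SIAM Journal on Control and Optimization}, 46(2):541--561, 2007.

\bibitem[Pan et~al.(2019)]{pan2019}
L.~Pan, Q.~Cai, Q.~Meng, W.~Chen, L.~Huang, and T.-Y. Liu.
Reinforcement learning with dynamic Boltzmann softmax updates.
arXiv:1903.05926, 2019.

\bibitem[Scherrer et~al.(2012)]{scherrer2012}
B.~Scherrer, V.~Gabillon, M.~Ghavamzadeh, and M.~Geist.
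Approximate modified policy iteration.
arXiv:1205.3054, 2012.

\bibitem[Singh and Yee(1994)]{singh1994}
S.~P. Singh and R.~C. Yee.
An upper bound on the loss from approximate optimal-value functions.
\emph{Machine Learning}, 16:227--233, 1994.

\bibitem[Smirnova and Dohmatob(2019)]{smirnova2019}
E.~Smirnova and E.~Dohmatob.
On the convergence of approximate and regularized policy iteration schemes.
arXiv:1909.09621, 2019.

\end{thebibliography}

\appendix
\section{Proof}

\subsection{Technical Lemma}

This standard fact is included only so that the paper relies on no outside result about Markov decision processes.

\begin{lemma}\label{lem:exist}
Equation \eqref{eq:bellman} has a solution with $\|Q^*\|\le\Vmax$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:bellman} defines a continuous, order-preserving map of the cube $[-\Vmax,\Vmax]^{\mathcal S\times\mathcal A}$ into itself. Its iterates from the constant $-\Vmax$ therefore increase to a fixed point.
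\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Theorem~\ref{thm:main}.}
For all $n\ge0$ we have $-B_n\le Q_n-Q^*\le\gamma^nB_0$ pointwise, and \eqref{eq:cho} holds for $n\ge1$. If $\Delta_n\to0$, then $Q_n$ converges to $Q^*$, the only solution of \eqref{eq:bellman}.

\begin{proof}
Taking means in the definition of PDBOO and subtracting \eqref{eq:bellman} gives
\begin{equation}\label{eq:diff}
Q_n(s,a)-Q^*(s,a)=\gamma\sum_{s'}P(s'|s,a)\big[Q_{n-1}(s',a_n(s'))-V^*(s')\big].
\end{equation}
The bounds \eqref{eq:main} hold for $n=0$ by the definition of $B_0$. Assume them for $n-1$. Fix $s'$, let $b=a_n(s')$, choose $c$ with $Q^*(s',c)=V^*(s')$, and put $W(a')=\EE_{\xi_n}[Z^{(n-1)}(s',a')]$. Then
\begin{equation}\label{eq:chain}
\begin{aligned}
V^*(s')-B_{n-1}-2\Delta_n
&\le Q_{n-1}(s',c)-2\Delta_n &&\text{(induction)}\\
&\le W(c)-\Delta_n &&\text{(by \eqref{eq:amb})}\\
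&\le W(b)-\Delta_n &&\text{($b$ maximizes $W$)}\\
&\le Q_{n-1}(s',b) &&\text{(by \eqref{eq:amb})}\\
&\le Q^*(s',b)+\gamma^{n-1}B_0 &&\text{(induction).}
\end{aligned}
\end{equation}
As $Q^*(s',b)\le V^*(s')$, every bracket in \eqref{eq:diff} lies between $-(B_{n-1}+2\Delta_n)$ and $\gamma^{n-1}B_0$. Since $\gamma(B_{n-1}+2\Delta_n)=B_n$, this proves \eqref{eq:main} for $n$.

Thus $\|Q_n-Q^*\|\le B_n$. By \eqref{eq:B}, $B_n$ is at most the term $k=n$ of the nonnegative series in \eqref{eq:cho}, which proves that bound. If $\Delta_n\to0$, then $B_n\to0$ by dominated convergence, since the $i$th summand in \eqref{eq:B} tends to $0$ and is at most $\gamma^i\sup_k\Delta_k$. Hence $Q_n\to Q^*$. This convergence used only that $Q^*$ solves \eqref{eq:bellman}, so every solution equals $\lim_nQ_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\textbf{Theorem~\ref{thm:gap}.}
If $D=\limsup_n\Delta_n<(1-\gamma)g/2$, then for some $N$ and all $n>N$ the selected actions are optimal and $\|Q_n-Q^*\|\le\gamma^{n-N}B_N$.

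\begin{proof}
The two ends of \eqref{eq:chain} give, for every $s'$,
\[
V^*(s')-Q^*(s',a_n(s'))\le B_{n-1}+2\Delta_n+\gamma^{n-1}B_0.
\]
The sequence $(\Delta_n)$ is bounded, and hence so is $(B_n)$. Taking upper limits in $B_n=\gamma(B_{n-1}+2\Delta_n)$ yields $\limsup_nB_n\le2\gamma D/(1-\gamma)$. The right side of the display therefore has upper limit at most $2D/(1-\gamma)<g$, so it is below $g$ for all $n$ beyond some $N$. For these $n$, the definition of $g$ forces $V^*(s')=Q^*(s',a_n(s'))$. Substituting this in \eqref{eq:diff} gives $\|Q_n-Q^*\|\le\gamma\|Q_{n-1}-Q^*\|$, and the claim follows from $\|Q_N-Q^*\|\le B_N$.
\end{proof}

\end{document}
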